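# THE EXACT RANGE OF STRONG CONVERGENCE OF AN UNANCHORED PARALLEL METHOD FOR ODD NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that applies, at each step, whichever of $N$ fixed averaged mappings moves the current point farthest. Suppose that the mappings are odd and that at most $\kappa$ of them fail to be linearly regular. We prove that strong convergence is guaranteed in every real Hilbert space if and only if either $\kappa=0$, or $\kappa=1$ and $N\le 2$. The answer is the same for linear mappings. Convergence can fail for two averaged orthogonal operators, whatever their common averaging parameter. It can also fail for two orthogonal projections together with one positive contraction arbitrarily close to the identity.

**Keywords.** Parallel iterative method; Remotest control; Odd nonexpansive mapping; Linear regularity; Common fixed point.

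## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex set $C\subset H$ with $S=\bigcap_i \mathrm{Fix}(T_i)\neq\emptyset$. In 2018, Tuyen [14] solved variational inequalities over such sets by applying the mappings cyclically. In 2020, Tuyen, Quy and Trang [15] evaluated all the mappings at the same point and retained the farthest candidate. For constant relaxation parameters, their result reads as follows.

**Theorem 1.1** ([15, Theorem 4.1]). *Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $L$-Lipschitzian. Assume $0<\mu<2\eta/k^2$ and $0\le\gamma L<1-\sqrt{1-\mu(2\eta-\mu k^2)}$. For $x_0\in C$ and $\beta_i,\alpha_n\in(0,1)$, put*
$$
\begin{aligned}
y_n^i&=\beta_ix_n+(1-\beta_i)T_ix_n,\qquad i_n\in\operatorname*{argmax}_i\|y_n^i-x_n\|,\\
x_{n+1}&=P_C\big[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)y_n^{i_n}\big].
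\end{aligned}\tag{1.1}
$$
*If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges strongly to the solution of the variational inequality for $\mu F-\gamma V$ over $S$.*

The terms containing $\alpha_n$ act as an anchor. Without them, even one mapping can give an orbit that converges only weakly, as Genel and Lindenstrauss [6] showed in 1975. Symmetry changes this. In 1978, Baillon, Bruck and Reich [1] proved that the iterates of an odd averaged mapping converge strongly. Hence the cyclic method needs no anchor for odd mappings. We ask for which families of odd mappings the parallel method (1.1) needs none.

For projections onto subspaces, strong convergence follows from Jones's 1987 theorem on the greedy algorithm [9]; see [3]. Borodin and Kopecká [4] extended this to symmetric convex sets. Recently, Censor, Nisenbaum and Reich [5, Theorem 22] proved strong convergence of remotest operator control for cutters, assuming bounded regularity both of every operator and of the family of fixed point sets.

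In the opposite direction, Paszkiewicz [13], Kopecká and Müller [10], and Kopecká and Paszkiewicz [11] constructed divergent products of finitely many orthogonal projections. Their order of application is prescribed. By Jones's theorem, the rule in (1.1) cannot produce it.

In this paper, we take $C=H$ and $\alpha_n=0$, and we classify odd families by their size and by the number of members that are not linearly regular. We prove the following.

i) For two odd mappings, linear regularity of *one* of them implies strong convergence (Theorem 3.1).

ii) If neither is linearly regular, convergence can fail, even for orthogonal operators and for any $\beta_1=\beta_2\in(0,1)$ (Theorem 3.2).

iii) For three mappings, one irregular member can destroy convergence, even if it is self-adjoint and the other two candidates are orthogonal projections (Theorem 3.3).

Together with an adaptation of Jones's argument, these results give the full classification (Theorem 3.4). Both counterexamples have a unique orbit, so they do not depend on how ties are broken. Section 4 contains applications to (1.1), to common null points and to projection methods.

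## 2. Preliminaries

A mapping $T:H\to H$ is *odd* if $T(-x)=-Tx$ for all $x$. If $T$ is odd and nonexpansive, then $\mathrm{Fix}(T)$ is closed, convex and symmetric, and contains $0$. We call $T$ *linearly regular* if, for some $K$,
$$d(x,\mathrm{Fix}(T))\le K\|x-Tx\|\qquad\forall x\in H.$$
For a bounded linear $T$, this means that $I-T$ has closed range. Metric projections are linearly regular.

A *positive contraction* is a self-adjoint operator $Z$ with $0\le Z\le I$. We write $z\otimes z$ for the operator $x\mapsto\langle x,z\rangle z$.

Given nonexpansive mappings $T_i:H\to H$ and $\beta_i\in(0,1)$, put
$$U_i=\beta_iI+(1-\beta_i)T_i,\qquad R_i=I-U_i,\qquad C_i=\mathrm{Fix}(T_i),\qquad c=\min_i\beta_i .$$

**Lemma 2.1** ([2, Chapter 4]). *For $x\in H$ and $p\in C_i$,*
$$\|U_ix-p\|^2\le\|x-p\|^2-c\|R_ix\|^2,\qquad \langle R_ix,x-p\rangle\ge0 .$$

**Lemma 2.2.** *If $Z$ is a positive contraction, $\|f\|\le1$ and $m\ge1$, then $\langle (I-Z)Z^mf,Z^mf\rangle\le 1/m$.*

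*Proof.* Apply the spectral theorem to the inequality $(1-t)t^{2m}\le1/m$ on $[0,1]$. □

**Lemma 2.3.** *Let $Q\ge0$ and $Z=Z^*$ satisfy $-aQ\le Z\le aQ$ with $a>0$. Then $Z=Q^{1/2}\Delta Q^{1/2}$ for a self-adjoint $\Delta$ with $\|\Delta\|\le a$.*

*Proof.* Polarization gives $|\langle Zx,y\rangle|\le a\|Q^{1/2}x\|\|Q^{1/2}y\|$. Hence $(Q^{1/2}x,Q^{1/2}y)\mapsto\langle Zx,y\rangle$ is a well-defined bounded symmetric form on the range of $Q^{1/2}$. Extend it by continuity, and by zero on the orthogonal complement. □

## 3. Main results

Throughout this section, $T_1,\dots,T_N:H\to H$ are odd and nonexpansive.

**Algorithm 3.1.** Take $x_0\in H$. For $n\ge0$, choose $i_n$ such that
$$\|R_{i_n}x_n\|=r_n:=\max_i\|R_ix_n\|,$$
and put $x_{n+1}=U_{i_n}x_n$.

We call any such sequence a *greedy orbit*. By Lemma 2.1, $\|x_n-p\|$ is nonincreasing for each $p\in S$, and $\sum r_n^2<\infty$. Demiclosedness and Opial's lemma [2, Chapters 4 and 5] then show that $x_n$ converges weakly to some $\bar x\in S$. Put $\rho=\lim\|x_n\|$.

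The first proposition uses the argument of Jones [9], with symmetry exploited as in [4]. We claim no novelty for its method.

**Proposition 3.1.** *If all the $T_i$ are linearly regular, then every greedy orbit converges strongly.*

*Proof.* Choose $K$ with $d(x,C_i)\le K\|R_ix\|$ for all $i$ and $x$. The nonnegative numbers
$$w_j=\langle R_{i_j}x_j,x_j\rangle=\tfrac12\big(\|x_j\|^2-\|x_{j+1}\|^2+r_j^2\big)$$
are summable. Let $j<m$, and let $p$ be the projection of $x_m$ onto $C_{i_j}$. Then $\|x_m-p\|\le Kr_m$. Since $\pm p\in C_{i_j}$, Lemma 2.1 gives $|\langle R_{i_j}x_j,p\rangle|\le w_j$. Thus, for $n<m$,
$$|\langle x_n-x_m,x_m\rangle|\le\sum_{j\ge n}w_j+Kr_m\sqrt m\Big(\sum_jr_j^2\Big)^{1/2}.$$
Let $m\to\infty$ along a subsequence on which $mr_m^2\to0$, and then let $n\to\infty$. We obtain $\|\bar x\|=\rho$, which gives strong convergence. □

With only two mappings, one of them may be an arbitrary odd nonexpansive mapping. The last step of the proof is the parallelogram argument of [1].

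**Theorem 3.1.** *If $N=2$ and $T_1$ is linearly regular, then every greedy orbit converges strongly.*

*Proof.* Write $\delta(x)=d(x,C_1)$, and choose $K\ge1$ with $\delta(x)\le K\|R_1x\|$. Then $\sum\delta(x_n)^2<\infty$. Moreover, $\|R_1x\|\le2\delta(x)$, and Lemma 2.1 gives $\delta(U_1x)\le\theta\delta(x)$ with $\theta=\sqrt{1-c/K^2}<1$. Put $K'=1/(1-\theta)$. For every $p\ge 0$,
$$\|U_1^pa-a\|\le2K'\delta(a).\tag{3.1}$$

Comparing $b$ with its projection onto $C_1$ gives $\langle R_1a,a-b\rangle\ge-\|R_1a\|\delta(b)$. Therefore
$$\|U_1a-b\|^2\le\|a-b\|^2+4\delta(a)\big(\delta(a)+\delta(b)\big).$$
Iterating first in $a$ and then in $b$, we get, for all $p,q\ge0$,
$$\|U_1^pa-U_1^qb\|^2\le\|a-b\|^2+8K'\big(\delta(a)^2+\delta(b)^2\big).\tag{3.2}$$

If index 2 occurs only finitely often, then the steps eventually decay geometrically and the orbit converges. Otherwise, let $n_1<n_2<\cdots$ be the times at which it occurs. Put $\xi_j=x_{n_j}$ and $\delta_j=\delta(x_{n_j+1})$. Then $\xi_{j+1}=U_1^{p_j}U_2\xi_j$ for some $p_j\ge0$, so $\|\xi_{j+1}-\xi_j\|\to0$ by (3.1). Oddness and (3.2), applied to $a=U_2\xi_j$ and $b=-U_2\xi_l$, give
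$$\|\xi_{j+1}+\xi_{l+1}\|^2\le\|\xi_j+\xi_l\|^2+8K'(\delta_j^2+\delta_l^2).$$
For fixed $j\le l$, we have $\|\xi_{j+t}+\xi_{l+t}\|\to2\rho$ as $t\to\infty$. Hence
$$\|\xi_j+\xi_l\|^2\ge4\rho^2-16K'\sum_{t\ge j}\delta_t^2 .$$
By the parallelogram law, $\{\xi_j\}$ is a Cauchy sequence. Its limit is $\bar x$, and $\|x_n-\bar x\|$ is nonincreasing. Thus $x_n\to\bar x$. □

We now show that the regularity of $T_1$ cannot be dropped. In both counterexamples, one component of the orbit travels along quarter circles joining successive orthonormal vectors, as in Hundal [8] and in [10, 11, 13]. A second component forces Algorithm 3.1 to choose the indices that this motion requires.

**Theorem 3.2.** *For every $\beta\in(0,1)$, there are orthogonal operators $T_1,T_2$ on a separable real Hilbert space, with $S=\{0\}$, and a starting point whose greedy orbit for $\beta_1=\beta_2=\beta$ is unique and does not converge strongly.*

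*Proof.* Let $\mathcal C$ be the circle in $\mathbb C$ with centre $\beta$ and radius $1-\beta$. Its points satisfy
$$|1-\zeta|^2=\gamma(1-|\zeta|^2),\qquad \gamma=(1-\beta)/\beta .$$
We define $U_1,U_2$ as multiplications by points of $\mathcal C$, on complex spaces regarded as real ones. Then $T_i=(U_i-\beta I)/(1-\beta)$ is orthogonal.

Put $\iota(k)=2$ for even $k$ and $\iota(k)=1$ for odd $k$. We start counting time at $n_0=2^{k_0}$ and prescribe the index $\iota(k)$ for $2^k\le n<2^{k+1}$. For such $n$, write
$$h=2^{-k},\qquad t=nh,\qquad u=t+h/2 .$$
By the *margin* of a component, we mean its squared residual for index $\iota(k)$ minus that for the other index. It suffices to make the sum of the margins positive at every time. The parameters $\varepsilon\in(0,1)$, $\vartheta\in\mathbb R$ and $k_0$ are fixed at the end. The implied constants below depend only on $\beta$.

*Step 1: the travelling component.* Put $\theta_k=\pi2^{-k-1}$. For large $k$, there is $\zeta_k\in\mathcal C$ with argument $\theta_k$ and
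$$|\zeta_k|=1-O(\theta_k^2),\qquad |1-\zeta_k|^2=\theta_k^2+O(\theta_k^4).$$
Take a space with orthonormal basis $\{e_k\}_{k\ge k_0-1}$. For $k\ge k_0-1$, let $U_{\iota(k)}$ act on $\mathrm{span}\{e_k,e_{k+1}\}\cong\mathbb C$ as multiplication by $\zeta_k$. Let $U_{\iota(k_0)}$ fix $e_{k_0-1}$.

Start from a suitable positive multiple of $e_{k_0}$. Under the prescribed indices, this component equals
$$\sqrt\varepsilon\,\rho_n(\cos s\,e_k+\sin s\,e_{k+1}),\qquad s=\tfrac\pi2(t-1),$$
where $\rho_n\downarrow1$ and $\rho_n=1+O(h)$. Here we used $\sum_{l\ge k}2^l\theta_l^2=O(h)$. Its margin is $\varepsilon h^2(w(t)+O(h))$, where
$$w(t)=\tfrac{\pi^2}4\big(1-4\cos^2s-\tfrac14\sin^2s\big).$$
Note that $w(2)=-w(1)/4$.

*Step 2: the steering components.* Put $\omega=\pi/\ln2$ and $K=1/|\Gamma(2-\mathrm i\omega)|$. For $j=1,2$, define
$$\phi_j(v)=v^{-2}\big(K+(-1)^j\sin(\pi\log_2v+\vartheta)\big),\qquad v>0 .$$
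Then $\phi_j(2v)=\phi_{3-j}(v)/4$. The identity
$$v^{-2+\mathrm i\omega}=\frac1{\Gamma(2-\mathrm i\omega)}\int_0^\infty\lambda^{1-\mathrm i\omega}e^{-\lambda v}\,d\lambda$$
shows that $\phi_j(v)=\int_0^\infty p_j(\lambda)e^{-\lambda v}d\lambda$ with $0\le p_j(\lambda)\le2K\lambda$.

Fix $\lambda_0>0$ with $e^{-\lambda_0}>|2\beta-1|$, and add two copies of $L^2((0,\lambda_0);\mathbb C)$. On copy $j$, let $U_j$ and $U_{3-j}$ multiply by the points of $\mathcal C$ in the upper half-plane with squared moduli $e^{-(1+\varepsilon)\lambda}$ and $e^{-\lambda}$, respectively.

Let $g_j(n)$ be the measure of the part of $(0,n)$ covered by the intervals $[2^l,2^{l+1})$ with $l\in\mathbb Z$ and $\iota(l)=j$. Put $\tau_j(n)=n+\frac12+\varepsilon g_j(n)$. On copy $j$, start from the bounded function $f_j\ge0$ given by
$$\gamma\big(e^{-\lambda}-e^{-(1+\varepsilon)\lambda}\big)f_j(\lambda)^2=p_j(\lambda)e^{-\lambda\tau_j(n_0)} .$$
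A step with index $j$ increases $\tau_j$ by $1+\varepsilon$, and a step with the other index increases it by $1$. Thus, at time $n$, the squared residual on copy $j$ for index $j$ exceeds that for index $3-j$ by
$$\int_0^{\lambda_0}p_j(\lambda)e^{-\lambda\tau_j(n)}d\lambda=\phi_j(\tau_j(n))+O(e^{-\lambda_0/h}).$$

*Step 3: the total margin.* We have $g_{\iota(k)}(n)=2^k(t-\frac23)$ and $g_{3-\iota(k)}(n)=2^k\cdot\frac23$. By the scaling rule for $\phi_j$, the total margin equals
$$h^2\big(\Phi(u)+O(\varepsilon h)\big)+O(e^{-\lambda_0/h}),\tag{3.3}$$
where
$$\Phi(u)=\phi_2\big(u+\varepsilon(u-\tfrac23)\big)-\phi_1\big(u+\tfrac23\varepsilon\big)+\varepsilon w(u).$$
The same rule gives $\Phi(2)=-\Phi(1)/4$.

For $\varepsilon=0$, we have $\Phi(u)=2u^{-2}\sin(\pi\log_2u+\vartheta)$. The implicit function theorem therefore provides $\vartheta=\vartheta(\varepsilon)\to0$ such that $\Phi(1)=0$, and hence $\Phi(2)=0$. With this choice, $\Phi$ tends in $C^1[1,2]$ to $2u^{-2}\sin(\pi\log_2u)$ as $\varepsilon\to0$. The limit is positive on $(1,2)$ and has simple zeros at both ends. So there is $c_0>0$ such that, for all small $\varepsilon$,
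$$\Phi(u)\ge c_0\min\{u-1,2-u\}\qquad(1\le u\le2).$$

Since $1+h/2\le u\le2-h/2$, the quantity (3.3) is at least
$$h^3\big(c_0/2-O(\varepsilon)\big)-O(e^{-\lambda_0/h}).$$
This is positive for all $k\ge k_0$ if we first take $\varepsilon$ small and then $k_0$ large. The prescribed orbit is therefore the unique greedy orbit.

The operator $U_{\iota(k_0-1)}$ has no nonzero fixed vector, so $S=\{0\}$ and $x_n\rightharpoonup0$. But $\|x_n\|\ge\sqrt\varepsilon$ for all $n$. □

It remains to treat three mappings with one irregular member. Fix an integer $d\ge2$ and put $\eta=1/(10d)$. Call a pair $(A,Q)$ of positive operators *admissible* if
$$2dQ\le A,\qquad A^2\le\eta^2Q.\tag{3.4}$$
Then $\|A\|^2\le\eta^2\|A\|$, so $\|Q\|\le\|A\|\le\eta^2$.

For a sequence $\{j_n\}\subset\{1,2\}$, the *controlled orbit* of $\xi_0$ is defined by
$$\xi_{n+1}=(I-A)\xi_n\ \text{ if } j_n=1,\qquad \xi_{n+1}=(I-Q)\xi_n\ \text{ if } j_n=2 .$$
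The *switching times* $m_1<m_2<\cdots$ are the integers $m\ge1$ with $j_m\ne j_{m-1}$.

The next construction borrows from [10, 11, 13] the idea of selecting successive lines by powers of widely different sizes. The additional task is to keep these sizes close enough for (3.4) to hold.

**Proposition 3.2.** *On a separable Hilbert space, there are an admissible pair with $\ker Q=\{0\}$ and a controlled orbit that does not converge strongly. Its control has $j_0=1$ and infinitely many switching times, and $\sum_lm_l^{-1/2}<\infty$.*

*Proof.* For $k\ge1$, let $\Lambda_k=\{(k,j):1\le j\le k^2\}$ and $\theta_k=\pi/(2k^2)$. Take an orthonormal basis consisting of vectors $e_k$, $k\ge1$, and $z_l$, $l\in\bigcup_k\Lambda_k$. For $l=(k,j)$, put
$$
\begin{aligned}
y_l&=\cos(j\theta_k)e_k+\sin(j\theta_k)e_{k+1},\\
\nu_l&=\sin(j\theta_k)e_k-\cos(j\theta_k)e_{k+1},\qquad q_l=z_l+k^{-5}\nu_l .
\end{aligned}
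$$
With $y_{(k,0)}=e_k$, we have
$$y_{(k,j-1)}=\cos\theta_k\,y_l+\sin\theta_k\,\nu_l.\tag{3.5}$$

Number the indices by the integers $p_0,p_0+1,\dots$ in two ways.

- The numbering $a(l)$ lists $\Lambda_2,\Lambda_1,\Lambda_4,\Lambda_3,\dots$, each with $j$ increasing.
- The numbering $b(l)$ lists $\Lambda_1,\Lambda_3,\Lambda_2,\Lambda_5,\Lambda_4,\dots$, each with $j$ decreasing.

The two orders are opposite on every set $\Lambda_k\cup\Lambda_{k+1}$. For $l\in\Lambda_k$, both $a(l)$ and $b(l)$ equal $k^3/3+O(k^2)$. Define
$$G=\sum_l4^{-b(l)^2}z_l\otimes z_l,\qquad B=\sum_l8^{-a(l)^2}q_l\otimes q_l,$$
$$Q=B+4\eta^{-2}G^2,\qquad A=2dQ+G .$$
Fix $p_0$ so large that $8d^2\|Q\|\le\eta^2/2$. Then $A^2\le8d^2Q^2+2G^2\le\eta^2Q$, so the pair is admissible. A vector in $\ker Q$ is orthogonal to every $z_l$ and every $\nu_l$, and hence is zero.

Fix $l=(k,j)$ with $k$ large, and write $a=a(l)$, $b=b(l)$. Put
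$$s=4^{b^2+b},\quad t=8^{a^2+a},\quad X=(I-A)^s,\quad Y=(I-Q)^t,\quad W_l=(XYX)^{k^{18}}.$$
We show that $W_l$ nearly fixes $y_l$ and nearly annihilates $\nu_l$. The implied constants do not depend on $l$.

First, let $\mathcal N=\Lambda_{k-1}\cup\Lambda_k\cup\Lambda_{k+1}$ and
$$\tilde y=y_l-\sum_{l'\in\mathcal N,\ b(l')>b}\langle y_l,q_{l'}\rangle z_{l'} .$$
Then $\|\tilde y-y_l\|=O(k^{-4})$, and $\tilde y\perp z_{l'}$ whenever $b(l')\le b$. Also, $\tilde y\perp q_{l'}$ if $l'\notin\mathcal N$, or if $b(l')\ge b$. All the remaining indices satisfy $a(l')>a$, because the two orders are opposite. Consequently,
$$\|G\tilde y\|=O(4^{-(b+1)^2}),\qquad\|G^2\tilde y\|=O(16^{-b^2}),\qquad\|B\tilde y\|=O(8^{-(a+1)^2}).$$
Since $a\sim b\sim k^3/3$, it follows that
$$
\begin{aligned}
\|X\tilde y-\tilde y\|&\le s\|A\tilde y\|=O\big(4^{-b}+4^{b^2+b}8^{-a^2}\big)=O(2^{-k}),\\
\|Y\tilde y-\tilde y\|&\le t\|Q\tilde y\|=O\big(8^{-a}+8^{a^2+a}16^{-b^2}\big)=O(2^{-k}).
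\end{aligned}
$$
Thus
$$\|W_ly_l-y_l\|=O(k^{-4}).\tag{3.6}$$

Second, $A\ge4^{-b^2}z_l\otimes z_l$. By Lemma 2.2, $4^{-b^2}\langle z_l,Xf\rangle^2\le1/s$ for $\|f\|\le1$, and so $\|Xz_l\|^2\le4^{-b}$. In the same way, $\|Yq_l\|^2\le8^{-a}$.

Let $f'=W_lf$ with $\|f\|\le1$. We have
$$I-XYX=(I-X^2)+X(I-Y)X\ge(I-X)^2+X(I-Y)^2X .$$
Lemma 2.2 now gives $\|f'-Xf'\|\le k^{-9}$ and $\|Xf'-YXf'\|\le k^{-9}$. Hence $\langle z_l,f'\rangle$ and $\langle q_l,f'\rangle$ are $O(k^{-9})$. Since $\nu_l=k^5(q_l-z_l)$ and $W_l$ is self-adjoint,
$$\|W_l\nu_l\|=O(k^{-4}).\tag{3.7}$$

By (3.5)–(3.7) and $1-\cos\theta_k=O(k^{-4})$, we get $\|W_ly_{(k,j-1)}-y_l\|=O(k^{-4})$. These errors sum to $O(k^{-2})$ over $\Lambda_k$.

Start from $e_{k_0}$, with $k_0$ large, and apply the words $W_l$, $l\in\bigcup_{k\ge k_0}\Lambda_k$, in lexicographic order. All factors are contractions, so the orbit passes within $1/2$ of every $e_k$, $k\ge k_0$. It therefore does not converge strongly.

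Finally, $\Lambda_k$ contributes $3k^{20}$ factors $X$ or $Y$, each consisting of at least $4^k$ steps. Every switching time is the end of such a factor. Hence $\sum_l m_l^{-1/2}\le\sum_k3k^{20}2^{-k}<\infty$. □

Next we encode this control in the signs of a quadratic form. Exponential sums with a prescribed sparse set of zeros are classical in Müntz approximation; compare [12]. The following explicit version is enough.

**Proposition 3.3.** *Let $\{j_n\}$ be as in Proposition 3.2. On a separable Hilbert space, there are an admissible pair with $Q$ invertible, a self-adjoint $D$ with $-\eta^2Q\le D\le\eta^2Q$, and a controlled orbit such that*
$$(-1)^{j_n-1}\langle D\xi_n,\xi_n\rangle>0\qquad\forall n\ge0.\tag{3.8}$$

*Proof.* Put $\tau_0=0$. Let $\tau_{n+1}-\tau_n$ be $3d$ if $j_n=1$, and $1$ if $j_n=2$. Fix a small $\lambda_0>0$, and choose $\varepsilon_l$ proportional to $m_l^{-1/2}$ with $\sum\varepsilon_l=\lambda_0$. The numbers $p_l=e^{-\varepsilon_l(\tau_{m_l}-1/2)}$ are summable, because $\tau_{m_l}\ge m_l\ge l$.

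For each finite set $J$ of positive integers, put
$$p_J=\prod_{l\in J}p_l,\qquad \lambda_J=2\lambda_0-\sum_{l\in J}\varepsilon_l\in[\lambda_0,2\lambda_0].$$
On the space $\ell_2$ indexed by these sets, define
$$Q=\mathrm{diag}(1-e^{-\lambda_J/2}),\qquad A=I-(I-Q)^{3d},\qquad D=\sigma\,\mathrm{diag}\big((-1)^{|J|}\big),$$
where $\sigma=\eta^2(1-e^{-\lambda_0/2})$. Then $-\eta^2Q\le D\le\eta^2Q$ and $\|Q\|\le\lambda_0$. For small $\lambda_0$, we have $2dQ\le A\le3dQ$ and $A^2\le9d^2\lambda_0Q\le\eta^2Q$.

The vector $\xi_0=(\sqrt{p_J})_J$ lies in $\ell_2$, since $\sum_Jp_J=\prod_l(1+p_l)<\infty$. Along its controlled orbit,
$$\langle D\xi_n,\xi_n\rangle=\sigma\sum_J(-1)^{|J|}p_Je^{-\lambda_J\tau_n}=\sigma e^{-2\lambda_0\tau_n}\prod_l\big(1-e^{\varepsilon_l(\tau_n-\tau_{m_l}+1/2)}\big).$$
The product converges absolutely and has no zero factor. Its $l$-th factor is negative exactly when $m_l\le n$. Since $j_0=1$, this proves (3.8). □

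**Theorem 3.3.** *For every $\varepsilon>0$, there are a separable real Hilbert space, a positive contraction $U_1$ with $\|I-U_1\|\le\varepsilon$, and orthogonal projections $U_2,U_3$ with the following properties. The three operators have no common nonzero fixed vector, and some starting point has a unique greedy orbit which does not converge strongly.*

Here $\beta_i=1/2$, and the $T_i=2U_i-I$ are self-adjoint contractions.

*Proof.* Choose $d\ge2$ with $2/d\le\varepsilon$. Let $E$ be the direct sum of the spaces in Propositions 3.2 and 3.3. Take direct sums of the pairs and of the orbits, and extend $D$ by zero on the first summand. Then (3.4), (3.8) and $-\eta^2Q\le D\le\eta^2Q$ hold on $E$. Moreover, $\ker Q=\{0\}$ and $\{\xi_n\}$ does not converge strongly.

Put $L=Q^{1/2}$ and $L'=(I-Q)^{1/2}$. By Lemma 2.3, $D-A^2=L\Delta L$ with $\Delta=\Delta^*$ and $\|\Delta\|\le2\eta^2$. With $M=(I+\Delta)^{1/2}$, we have
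$$LM^2L=Q+D-A^2,\qquad \|L\|,\ \|M-I\|,\ \|L'-I\|\le\eta .$$
On $H=E\oplus E$, define $U_i=I-R_i$, where
$$R_1=\begin{pmatrix}A&LM\\ML&d^{-1}I\end{pmatrix},\qquad R_2=\begin{pmatrix}Q&LL'\\L'L&I-Q\end{pmatrix},\qquad R_3=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$
The operators $R_2$ and $R_3$ are orthogonal projections, $R_2$ being in Halmos's form [7]. They have no common nonzero null vector, because $\ker Q=\{0\}$. Completing the square in $y$ gives
$$\langle R_1(x,y),(x,y)\rangle\ge\langle Ax,x\rangle-d\|MLx\|^2\ge\big(2d-d(1+\eta)^2\big)\|Lx\|^2\ge0 .$$
Also, $\|R_1\|\le1/d+\eta(1+\eta)\le2/d\le1$. Thus $U_1$ has the required form.

We prove by induction that the greedy orbit of $(\xi_0,0)$ is unique and satisfies $x_{2n}=(\xi_n,0)$. Write $\xi=\xi_n$ and $\ell=\|L\xi\|>0$. At $(\xi,0)$, the three squared residuals are
$$\ell^2+\langle D\xi,\xi\rangle,\qquad \ell^2,\qquad 0 .$$
By (3.8), the unique greedy index is $j_n$. The next point is $(\xi_{n+1},-ML\xi)$ if $j_n=1$, and $(\xi_{n+1},-L'L\xi)$ if $j_n=2$.

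Since $\|A\xi\|,\|Q\xi\|\le\eta\ell$, this point lies within $2\eta\ell$ of $v=(\xi,-L\xi)$. At $v$, we have
$$\|R_3v\|=\ell,\qquad\|R_2v\|=\|(I-L')L\xi\|\le\eta\ell,$$
$$\|R_1v\|\le\|A\xi\|+\|LML\xi\|+\|(M-d^{-1}I)L\xi\|\le(1-d^{-1}+4\eta)\ell=(1-6\eta)\ell .$$
All the $R_i$ have norm at most $1$. So at $x_{2n+1}$ the third residual is at least $(1-2\eta)\ell$, while the other two are at most $(1-4\eta)\ell$. Index 3 is chosen, and $x_{2n+2}=(\xi_{n+1},0)$. This completes the induction and the proof. □

We can now state the classification.

**Theorem 3.4.** *Let $N\ge1$ and $0\le\kappa\le N$ be integers. The following are equivalent.*

i) *In every real Hilbert space, every greedy orbit converges strongly whenever $T_1,\dots,T_N$ are odd and nonexpansive, at most $\kappa$ of them fail to be linearly regular, and $\beta_i\in(0,1)$.*

ii) *The same holds for linear contractions $T_i$ on $\ell_2$, with $\beta_i=1/2$.*

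iii) *Either $\kappa=0$, or $\kappa=1$ and $N\le2$.*

*Proof.* Clearly i) implies ii). Proposition 3.1 and Theorem 3.1 show that iii) implies i); for $N=1$, adjoin the identity as the regular mapping.

If iii) fails, then either $\kappa\ge2$, or $\kappa=1$ and $N\ge3$. Use Theorem 3.2 in the first case and Theorem 3.3 in the second, adding copies of the identity to obtain $N$ operators. These copies are linearly regular and are never chosen. Hence ii) fails. □

**Remark 3.1.** Theorem 3.4 is a statement about the class of all odd mappings, or of all linear contractions. It does not decide the narrower case of two *self-adjoint* contractions, neither of which is linearly regular. We leave that case open.

## 4. Applications

**4.1. Variational inequalities.** Take $C=H$, $F=I$, $V=0$ and $\mu=1$ in (1.1). In the following examples the feasible set is a single point, so the anchor has no solution to select. It is nevertheless needed.

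**Corollary 4.1.** *Take the mappings and the starting point from Theorem 3.2 or Theorem 3.3, and let $\{\alpha_n\}\subset[0,1)$. Then (1.1) converges strongly if and only if $\sum\alpha_n=\infty$. The cyclic method $x_{n+1}=(1-\alpha_n)U_N\cdots U_1x_n$ of [14] converges strongly to $0$ for every such sequence.*

*Proof.* The selection rule is invariant under positive scaling. Thus (1.1) gives $x_n=\prod_{j<n}(1-\alpha_j)\,\tilde x_n$, where $\{\tilde x_n\}$ is the greedy orbit. This orbit is bounded and not strongly convergent. The product tends to $0$ if $\sum\alpha_n=\infty$, and to a positive number otherwise.

The composition $U_N\cdots U_1$ is linear and averaged, with fixed point set $\{0\}$ [2, Chapter 4]. Its iterates converge strongly to $0$ by Theorem 3.4 with $N=1$. □

**4.2. Common null points of monotone operators.** The next result concerns the unanchored selection of the farthest resolvent.

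**Corollary 4.2.** *There are bounded skew-adjoint operators $A_1,A_2$ on $\ell_2$ for which a greedy orbit of the resolvents $(I+A_i)^{-1}$ does not converge strongly. If $A_1,A_2$ are odd maximal monotone operators and one of their resolvents is linearly regular, then every greedy orbit of the two resolvents converges strongly.*

*Proof.* Take $\beta=1/2$ in Theorem 3.2. The multipliers used there are bounded away from $0$ and satisfy $\operatorname{Re}(1/\zeta)=1$. Hence $A_i=U_i^{-1}-I$ is bounded and skew-adjoint. The second assertion follows from Theorem 3.1, since resolvents of odd maximal monotone operators are odd and $1/2$-averaged. □

**4.3. Projection methods.** Jones's theorem can fail when a single candidate is replaced by a simultaneous projection step.

**Corollary 4.3.** *There are orthogonal projections $P_1,\dots,P_4$ on $\ell_2$ for which a greedy orbit of*
$$P_1,\qquad P_2,\qquad \tfrac12(P_3+P_4)$$
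*does not converge strongly. In contrast, suppose there are only two candidates: a projection onto a nonempty symmetric closed convex set, and a finite convex combination of finite products of such projections. Then every greedy orbit converges strongly.*

*Proof.* With the operators of Theorem 3.3, put $P_1=U_2\oplus0$, $P_2=U_3\oplus0$ and
$$P_{3},P_4=\begin{pmatrix}U_1&\pm(U_1-U_1^2)^{1/2}\\ \pm(U_1-U_1^2)^{1/2}&I-U_1\end{pmatrix}.$$
These are orthogonal projections, and $\frac12(P_3+P_4)=U_1\oplus(I-U_1)$. The divergent orbit therefore persists in the first summand.

For the second assertion, both candidates are odd and averaged [2, Chapter 4], and the first is linearly regular. Apply Theorem 3.1. □
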